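# Guarantees for Structured Pruning via an Inequality between Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

El Halabi, Srinivas and Lacoste-Julien prune a layer of a neural network by greedily keeping the neurons or channels that best reconstruct the input of the next layer. Their main result is that this objective is weakly submodular, with a ratio controlled by sparse eigenvalues, so that greedy selection has an approximation guarantee and an exponential error bound. We prove the weak submodularity bound with one chain of inequalities between orthogonal projections. The argument uses no gradients, regression coefficients, matrix inverses or orthogonalized features. It covers neurons, channels and the asymmetric objective at once, with a constant at least as good as the original.

## 1 Introduction

Structured pruning makes a trained network cheaper by deleting whole neurons or channels. When little data is available, retraining cannot repair the damage, but the weights of the next layer can still be refitted by least squares [Mariet and Sra, 2016]. El Halabi et al. [2022] build this refitting into a greedy selection rule.

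The main theorem behind their method bounds the submodularity ratio of the resulting objective (their Propositions 3.1 and 4.1). Their approximation guarantee (Eq. (3)) and their error bounds for a pruned layer (Proposition 6.1 and Corollary 6.2) are expressed in terms of this ratio. For neurons, they quote a theorem of Elenberg et al. [2018] on restricted strong convexity. For channels, they rework its proof.

**Our contributions.** We give a simpler, self-contained proof of this theorem, and derive the guarantees above at full strength. The idea is to compare projections before the target of the regression is introduced. The matrix $BB^\top$ is additive over blocks of columns of $B$, and it is comparable to the projection onto their span. Hence a joint projection is dominated by a multiple of the sum of the individual ones. Restricting this inequality to the orthogonal complement of the units already selected gives weak submodularity.

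The step from weak submodularity to the greedy guarantee is classical, and we include it unchanged. Separately, we show that the multilayer extension in their Corollary 6.3 is false as printed, and prove a corrected version (Appendix B).

**Related work.** The analysis of greedy sparse regression through singular values goes back to Natarajan [1995]. Das and Kempe [2011] defined the submodularity ratio and bounded it by a sparse eigenvalue. The shortest earlier proofs we know are those of Boutsidis et al. [2015, Lemma 5] and Elenberg et al. [2018, Theorem 1]. The first orthogonalizes the candidate columns against the selected ones, and then needs a separate comparison of singular values. The second estimates joint and individual gains through the gradient of the loss. Hu et al. [2016] treat groups of features.

Lower bounds on sums of projections, like the one we use, are standard in the theory of frames of subspaces [Casazza and Kutyniok, 2004]. Our contribution is the direct passage from such a bound to marginal gains. Appendix A compares the proofs in more detail.

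## 2 Preliminaries

**Notation.** Let $V=\{1,\dots,d\}$. For a set function $F$ on $V$, write $F(S\mid L)=F(L\cup S)-F(L)$, and abbreviate $\{i\}$ to $i$. We call $F$ normalized if $F(\emptyset)=0$.

For symmetric matrices, $X\preceq X'$ means that $X'-X$ is positive semidefinite. This order is preserved by $X\mapsto C^\top XC$ and by taking traces. If $P,P'$ are the orthogonal projections onto subspaces $E\subseteq E'$, then $PP'=P'P=P$ and $P\preceq P'$.

**Weakly submodular maximization.** Given a budget $1\le k\le d$, the algorithm Greedy starts from $S_0=\emptyset$. It forms $S_{t+1}$ by adding an element $i\notin S_t$ that maximizes $F(i\mid S_t)$, and it returns $\hat S=S_k$.

**Definition 2.1** [Das and Kempe, 2011]. Let $F$ be non-decreasing, $U\subseteq V$ and $k\ge1$. The *submodularity ratio* $\gamma_{U,k}$ is the largest $\gamma\in[0,1]$ such that
$$\gamma\,F(S\mid L)\le\sum_{i\in S}F(i\mid L)$$
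whenever $L\subseteq U$, $S\subseteq V\setminus L$ and $|S|\le k$.

The next lemma is the argument of Nemhauser et al. [1978], as adapted by Das and Kempe [2011] and Elenberg et al. [2018].

**Lemma 2.2.** *If $F$ is normalized and non-decreasing, then for every integer $m\ge1$,*
$$F(\hat S)\ge\big(1-e^{-\gamma_{\hat S,m}\,k/m}\big)\max_{|S|\le m}F(S).$$

*Proof.* Let $S^*$ attain the maximum, and put $\gamma=\gamma_{\hat S,m}$ and $\delta_t=F(S^*)-F(S_t)$. For $t<k$, monotonicity, Definition 2.1 and the greedy rule give
$$\gamma\delta_t\le\gamma F(S^*\setminus S_t\mid S_t)\le\sum_{i\in S^*\setminus S_t}F(i\mid S_t)\le m(\delta_t-\delta_{t+1}).$$
Hence $\delta_k\le(1-\gamma/m)^k\delta_0\le e^{-\gamma k/m}F(S^*)$. ∎

## 3 Reweighted input change as a projection

Let $B=[B_1,\dots,B_d]$ be a nonzero activation matrix, with one block of $r$ columns for each prunable unit. Let $Y$ be any target matrix with the same number of rows. Write $B_S$ for $B$ with the blocks outside $S$ set to zero, and $P_S$ for the orthogonal projection onto the column space of $B_S$. The pruning objective is
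$$F(S)=\|Y\|_F^2-\min_{\tilde W}\|Y-B_S\tilde W\|_F^2 .$$

To prune the $d=n_\ell$ neurons of layer $\ell$, one takes $r=1$, $B=A^\ell$ and $Y=A^\ell W^{\ell+1}$. Here $A^\ell$ holds the activations of the layer on the training samples, and $W^{\ell+1}$ holds the weights of the next layer.

The optimal weights satisfy $B_S\tilde W=P_SY$, so by Pythagoras' theorem
$$F(S)=\|P_SY\|_F^2=\operatorname{tr}(Y^\top P_SY). \tag{1}$$

Define the sparse eigenvalues
$$\mu_s=\min_{\|z\|_2=1,\ \|z\|_0\le rs}\|Bz\|_2^2,\qquad \nu_s=\max_{\|z\|_2=1,\ \|z\|_0\le rs}\|Bz\|_2^2,$$
where $\|z\|_0$ counts nonzero entries. They satisfy
$$\mu_sP_J\preceq B_JB_J^\top\preceq\nu_sP_J\qquad\text{whenever }|J|\le s. \tag{2}$$
Indeed, the singular value decomposition gives $B_JB_J^\top=\sum_j\sigma_j^2u_ju_j^\top$ and $P_J=\sum_ju_ju_j^\top$, with sums over the nonzero singular values. Each such $\sigma_j$ equals $\|Bz_j\|_2$, where the right singular vector $z_j$ is a unit vector supported on the blocks in $J$.

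### 3.1 Weak submodularity

**Theorem 3.1.** *The function $F$ is normalized and non-decreasing. For all $U\subseteq V$ and $k\ge1$,*
$$\gamma_{U,k}\ \ge\ \frac{\mu_{|U|+k}}{\nu_1}\ \ge\ \frac{\mu_{|U|+k}}{\nu_{|U|+1}}.$$

The last expression is the bound of El Halabi et al. [2022].

*Proof.* Normalization and monotonicity follow from (1). Take $L,S$ as in Definition 2.1, and put $T=L\cup S$ and $\mu=\mu_{|U|+k}$. Applying (2) to $T$ and then to each singleton gives
$$\mu P_T\ \preceq\ B_TB_T^\top\ =\ \sum_{i\in T}B_iB_i^\top\ \preceq\ \nu_1\sum_{i\in T}P_i\ \preceq\ \nu_1\sum_{i\in T}P_{L\cup i}. \tag{3}$$
Multiply on the left and on the right by $I-P_L$. This turns $P_J$ into $P_J-P_L$ for every $J\supseteq L$. The terms with $i\in L$ vanish, leaving
$$\mu\,(P_{L\cup S}-P_L)\ \preceq\ \nu_1\sum_{i\in S}(P_{L\cup i}-P_L).$$
Applying $X\mapsto\operatorname{tr}(Y^\top XY)$ yields $\mu F(S\mid L)\le\nu_1\sum_{i\in S}F(i\mid L)$. Since $\mu\le\nu_1\le\nu_{|U|+1}$, the claim follows. ∎

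### 3.2 Greedy selection

Lemma 2.2 with $m=k$ and Theorem 3.1 give the approximation guarantee
$$F(\hat S)\ \ge\ \big(1-e^{-\gamma_{\hat S,k}}\big)\max_{|S|\le k}F(S)\ \ge\ \big(1-e^{-\mu_{2k}/\nu_1}\big)\max_{|S|\le k}F(S). \tag{4}$$

## 4 Pruning channels and multiple layers

Theorem 3.1 allows any block size and assumes no relation between $B$ and $Y$. The other cases in El Halabi et al. [2022] are therefore instances of it.

**Channels.** If the next layer is a convolution with filters of size $r_h\times r_w$, each channel contributes $r_hr_w$ columns to the matrix of activation patches. Taking $r=r_hr_w$ gives their Proposition 4.1, just as $r=1$ gives their Proposition 3.1.

They observe that overlapping patches often make the columns dependent, so that $\mu_{|U|+k}=0$. Only nonzero singular values enter (2). The same proof thus allows us to replace $\mu_{|U|+k}$ by the smallest *nonzero* squared singular value of any $B_T$ with $|T|\le|U|+k$. For single columns, this matches the pseudoinverse formulation of Boutsidis et al. [2015].

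**Multiple layers.** Let $B^\ell$ denote the activations of layer $\ell$ once the earlier layers have been pruned. The three variants of the method make the following choices.

| Variant | $B$ | $Y$ |
|---|---|---|
| LayerInChange | $A^\ell$ | $A^\ell W^{\ell+1}$ |
| SeqInChange | $B^\ell$ | $B^\ell W^{\ell+1}$ |
| AsymInChange | $B^\ell$ | $A^\ell W^{\ell+1}$ |

Theorem 3.1 and the guarantee (4) hold for each variant, for both neurons and channels.

## 5 Error convergence rate

Let $\hat W$ be optimal weights for the greedy set $\hat S$, and put $\varepsilon=e^{-\gamma_{\hat S,d}\,k/d}$.

**Proposition 5.1.** *We have*
$$\|Y-B_{\hat S}\hat W\|_F^2\le\varepsilon\|Y\|_F^2+(1-\varepsilon)\min_{\tilde W}\|Y-B\tilde W\|_F^2 .$$
*In particular, if $Y=BW$ for some $W$, the error is at most $\varepsilon\|Y\|_F^2$.*

*Proof.* Lemma 2.2 with $m=d$ gives $F(\hat S)\ge(1-\varepsilon)F(V)$. Substitute the definition of $F$ on both sides. ∎

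With $Y=A^\ell W^{\ell+1}$ and $B=A^\ell$ or $B=B^\ell$, these are the two bounds of Proposition 6.1 in El Halabi et al. [2022]. Their Corollary 6.2 follows.

**Corollary 5.2.** *Suppose the layers after layer $\ell$ compute a Lipschitz map $H$. Let $y=H(A^\ell W^{\ell+1})$ and $\hat y=H(A^\ell_{\hat S}\hat W)$ be the outputs before and after layer $\ell$ is pruned. Then*
$$\|y-\hat y\|_2^2\le e^{-\gamma_{\hat S,n_\ell}\,k/n_\ell}\,\|H\|_{\rm Lip}^2\,\|A^\ell W^{\ell+1}\|_F^2 .$$

*Proof.* The left side is at most $\|H\|_{\rm Lip}^2\|A^\ell W^{\ell+1}-A^\ell_{\hat S}\hat W\|_F^2$. Apply Proposition 5.1. ∎

## 6 Conclusion

Weak submodularity of the reweighted input change follows from the identity $B_TB_T^\top=\sum_{i\in T}B_iB_i^\top$ and a comparison of each side with projections. The resulting inequality does not involve the target and holds for every block size, so one proof serves all variants of the method.

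## Appendix A: Additional details on earlier proofs

Each earlier proof has to account for the set $L$ of units already selected.

**Orthogonalization.** Das and Kempe [2011] replace the candidate columns by their normalized residuals against $L$, and express the ratio through the inverse of the new covariance matrix. They control its spectrum with one lemma on normalization, another on conditioning, and an induction over $L$. Hu et al. [2016] use these lemmas for whitened groups.

Boutsidis et al. [2015] shorten this route for single columns. They still form the matrix $Z$ of normalized residuals, and they establish $\|Z^+\|_2\le\|B_T^+\|_2$ by lifting a singular vector of $Z$. Kale et al. [2017] record the version with a sum of marginal gains.

Our proof never forms $Z$, so it needs no comparison of two spectra. The set $L$ is removed by one multiplication by $I-P_L$, after all spectral estimates have been made.

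**Restricted strong convexity.** Elenberg et al. [2018] bound the joint gain from above by optimizing a quadratic model of the loss. They bound individual gains from below by constructing gradient steps, and they use optimality conditions on $L$. El Halabi et al. [2022] repeat these steps for blocks, one column of $Y$ at a time.

That argument is related to ours. At the residual $R=(I-P_L)Y$, the middle term of (3) gives $\|B_T^\top R\|_F^2$, which is their squared gradient norm up to a constant. Working with projections removes the need for the quadratic model, the trial steps and the optimal coefficients. Their argument applies to general strongly convex losses, whereas ours is specific to least squares, which is all that the pruning theorem requires.

## Appendix B: Error rates for multiple layers

Nothing above depends on this appendix. Number the pruned layers $1,\dots,D$. As in El Halabi et al. [2022], unpruned layers may lie between them. Let $Y^\ell=A^\ell W^{\ell+1}$, and let $\varepsilon_\ell$ be the value of $\varepsilon$ at layer $\ell$ for the variant being run.

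For $\ell<D$, let $h_\ell$ be the part of the original network that takes $Y^\ell$ to $Y^{\ell+1}$. Let $h_D$ be the part that takes $Y^D$ to the output $y$. Assume these maps are Lipschitz, and put
$$H_\ell=h_D\circ\dots\circ h_\ell,\qquad K_\ell=\prod_{j=\ell}^D\|h_j\|_{\rm Lip}.$$
Let $\hat y$ be the output after all $D$ layers are pruned.

**Corollary B.1.** *SeqInChange satisfies*
$$\|y-\hat y\|_2\le\sum_{\ell=1}^D\sqrt{\varepsilon_\ell}\,\|H_\ell\|_{\rm Lip}\,\|B^\ell W^{\ell+1}\|_F, \tag{5}$$
*and AsymInChange satisfies*
$$\|y-\hat y\|_2^2\le\sum_{\ell=1}^D\varepsilon_\ell\Big(\prod_{j=\ell+1}^D(1-\varepsilon_j)\Big)K_\ell^2\,\|A^\ell W^{\ell+1}\|_F^2. \tag{6}$$

*Proof.* We follow the layer-by-layer argument of El Halabi et al. Let $Z^\ell=B^\ell W^{\ell+1}$, and let $\hat Y^\ell$ be the input to the next layer after layer $\ell$ is pruned and reweighted. Then $Z^1=Y^1$, $Z^{\ell+1}=h_\ell(\hat Y^\ell)$ and $\hat y=h_D(\hat Y^D)$.

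For (5), telescoping gives
$$y-\hat y=\sum_{\ell=1}^D\big(H_\ell(Z^\ell)-H_\ell(\hat Y^\ell)\big).$$
Apply the triangle inequality, and the bound $\|Z^\ell-\hat Y^\ell\|_F\le\sqrt{\varepsilon_\ell}\,\|Z^\ell\|_F$ from Proposition 5.1.

For (6), let $e_\ell=\|Y^\ell-\hat Y^\ell\|_F^2$. Taking $\tilde W=W^{\ell+1}$ in Proposition 5.1 gives $e_1\le\varepsilon_1\|Y^1\|_F^2$ and, for $\ell\ge2$,
$$e_\ell\le\varepsilon_\ell\|Y^\ell\|_F^2+(1-\varepsilon_\ell)\,\|h_{\ell-1}\|_{\rm Lip}^2\,e_{\ell-1}.$$
Unroll this recursion and use $\|y-\hat y\|_2^2\le\|h_D\|_{\rm Lip}^2\,e_D$. ∎

**Why a correction is needed.** For SeqInChange, Corollary 6.3 of El Halabi et al. [2022] states
$$\|y-\hat y\|_2^2\le\sum_\ell\varepsilon_\ell\|H_\ell\|_{\rm Lip}^2\|A^\ell W^{\ell+1}\|_F^2.$$
Its proof applies the triangle inequality to squared norms, and ends with $B^\ell$ in place of $A^\ell$. For AsymInChange, it states (6) with $\|H_\ell\|_{\rm Lip}$ in place of $K_\ell$, and the proof treats these two constants as equal. Both printed bounds can fail.

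Take two samples and $D=2$, and keep one of two neurons in each pruned layer. Let
$$A^1=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad W^2=\begin{pmatrix}10\\5\end{pmatrix}.$$
Greedy keeps the first neuron, which changes $Y^1=(20,25)^\top$ into $\hat Y^1=(14,28)^\top$.

For $c\in\mathbb R^2$, let $Q=\{z:\|z-c\|_\infty=1\}$. Obtain the activations of the second pruned layer by applying a continuous piecewise linear map $g:\mathbb R\to Q$ to each sample. The values of $g$ at $14,20,25,28$ can be prescribed freely in $Q$. Let $W^3=I$, and let $H_2$ send each row $z$ to $\|z-c\|_\infty$. Both $g$ and $H_2$ can be computed by ReLU networks.

Now $\|H_2\|_{\rm Lip}=1$, while $H_1$ is constant with value $y=(1,1)^\top$. Both printed bounds therefore reduce to
$$\|y-\hat y\|_2^2\le\varepsilon_2\|Y^2\|_F^2 .$$

- **SeqInChange.** Take $c=(1,1)$, $g(20)=g(25)=(0,0)$, $g(14)=(2,1)$ and $g(28)=(1,2)$. Then $Y^2=0$, so the right side is $0$. By symmetry, assume the first neuron is kept. The rows of $\hat Y^2$ are then $(2,8/5)$ and $(1,4/5)$. Thus $\hat y=(1,1/5)^\top$, and the left side is $16/25$.

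- **AsymInChange.** Take $c=0$, $g(25)=(-1,0)$ and $g(14)=g(20)=g(28)=(1,0)$. The columns of $Y^2$ are orthogonal to those of $B^2$. Hence $F\equiv0$, $\varepsilon_2=e^{-1/2}$ and $\hat y=0$. The left side is $2$, and the right side is $2e^{-1/2}$.
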